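\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\mathrm{tr}}

\title{Spectral convergence of covers of regular graphs: a sharp degree threshold, sparse sets of circles, and small lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the semicircle law holds simultaneously for all normal covers, finite or infinite, of a random $(q_n+1)$-regular graph with $n$ vertices and $q_n\to\infty$ if and only if $q_n=n^{o(1)}$. Sufficiency follows from the work of Gong, Li and Liu. Necessity follows from a deterministic construction: every simple regular graph of large degree on which the random walk mixes uniformly in a bounded number of steps has a normal cover, possibly infinite and of girth above any prescribed constant, whose normalized spectral measure stays away from the semicircle distribution. In the other direction, suppose that a sequence of simple regular graphs obeys the semicircle law in the Wasserstein distance $W_p$ for one even $p\geq 4$. We construct lifts, with an arbitrarily slowly growing number of sheets, on which the convergence in $W_p$ is uniform over all normal covers and all unitary colors of every dimension.
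\end{abstract}

\section{Introduction}

A cover of a graph is at least as \emph{locally tree-like} as the graph itself. For a fixed vertex degree, being locally tree-like is equivalent to the Kesten-McKay law, see \cite{McKay,Sodin} and \cite[Theorem 3.1]{GLL}. That law therefore passes to all covers, and also to all unitary colors, see \cite[Theorem 3.2]{GLL} and \cite{Ma}. For a growing degree, the limit is the semicircle distribution $\mu_\infty$. Dumitriu and Pal \cite{DP} prove this for random $(q_n+1)$-regular graphs on $n$ vertices when $q_n\to\infty$ and $q_n=n^{o(1)}$. By Tran, Vu and Wang \cite{TVW}, it remains true for $q_n=o(n)$, although such graphs may have a great many short circles.

Gong, Li and Liu \cite{GLL} show that more is true in the range $q_n=n^{o(1)}$. The convergence holds in every Wasserstein distance $W_p$, $p<\infty$, and it survives any choice of unitary colors $\sigma$ on the edges. The reason is the identity
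\begin{equation}\label{eq:intro}
\int_{\mathbb R}X_{r,q}\,d\mu(G,\sigma)=\frac{q^{-r/2}}{|V|}\sum_{w}\tr(\sigma_w),
\end{equation}
where $\mu(G,\sigma)$ is the normalized spectral measure, $X_{r,q}$ is a Chebyshev-type polynomial, and $w$ runs over the closed non-backtracking walks (NBW) of length $r$. If there are $o(q^{r/2})$ such walks per vertex, the right hand side is small for every $\sigma$. The argument applies without change to colors in a countable group, that is, to all normal covers of $G$. The spectral measure of an infinite cover is understood as the average of the spectral measures at one vertex from each fiber.

It is natural to ask how far the degree can be raised. The condition $q_n=n^{o(1)}$ is necessary for convergence in all $W_p$ \cite[Lemma 4.1]{GLL}. However, that obstruction is the single eigenvalue $q_n+1$, and it has no effect on weak convergence.

In this paper, we prove that for normal covers the degree cannot be raised at all, even if only weak convergence is required. In Section \ref{section:covers}, we consider any simple $(q+1)$-regular graph on which the transition probabilities of the random walk after $t$ steps are at most $M/|V|$. For every $g$ and large $q$, we construct a normal cover of girth at least $g$ with
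$$W_1(\mu(G,\sigma),\mu_\infty)\geq \varepsilon(t,M,g)>0,$$
see Theorem \ref{thm:main}. This applies to random regular graphs and to Ramanujan graphs of degree at least $|V|^{\alpha}$, for any fixed $\alpha>0$. Hence \emph{all normal covers of a random regular graph of growing degree obey the semicircle law if and only if $q_n=n^{o(1)}$} (Theorem \ref{thm:threshold}). It also follows that no fixed girth forces the semicircle law for covers of growing degree (Corollary \ref{cor:girth}). Girth tending to infinity does force it, see \cite{Frenkel} and \cite[Corollary 4.1]{GLL}. The classical counterexamples, the incidence graphs of generalized polygons of order $(q,q)$, stop at girth $12$.

In Section \ref{section:lifts}, we show that a small lift removes this failure. If simple regular graphs converge to $\mu_\infty$ in $W_p$ for an even $p\geq4$, then they have lifts, with an arbitrarily slowly growing number of sheets, all of whose normal covers and unitary colors converge in $W_p$ (Theorem \ref{thm:lifts}). Thus the semicircle law in $W_p$ for all unitary colors can hold with barely more than $q^{p/2}$ vertices, and this number is optimal (Corollary \ref{cor:size}).

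The covers in Theorem \ref{thm:main} are obtained by declaring about $cq^{r/2}$ random circles of size $r$ per vertex to be relations. This is the critical density $1/2$ in Gromov's theory of random groups \cite{Gromov93,Ollivier}. Babson, Hoffman and Kahle \cite{BHK} prove hyperbolicity for random $2$-complexes a factor $n^{\epsilon}$ below the critical density, and Duchin et al.\ \cite{DJKLMS}, following Kozma, narrow the critical window for random groups. These results lose an unbounded factor, and with such a loss the relations contribute only $o(1)$ to \eqref{eq:intro}. On the other hand, a large constant factor already makes the random $2$-complex simply connected \cite{LP}. We therefore work with a small constant $c$. We also have to work inside a given graph, and to bound the number of all short consequences of the relations up to a constant factor.

The covers in Theorem \ref{thm:main} may be infinite. We do not claim that they can be replaced by finite lifts or by colors of finite dimension, see Remark \ref{rmk:finite}.

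\section{Preliminaries}

\subsection{Non-backtracking walks and Chebyshev-type polynomials}

Throughout, $G=(V,E)$ is a finite simple regular graph of degree $d=q+1$, with adjacency matrix $A$ and set of directed edges $\vec E$. A walk is \emph{non-backtracking} if no step is followed by its inverse. Let $f_r(G)$ be the number of closed NBW of length $r$. As in \cite{GLL}, a \emph{circle} is a connected $2$-regular subgraph, and its \emph{size} is its number of edges. For a finite graph $\Gamma$, we write $b(\Gamma)$ for the dimension of its cycle space over $\mathbb F_2$, and $\hom(\Gamma,G)$ for the number of homomorphisms from $\Gamma$ to $G$. Logarithms are natural.

The polynomials $X_r$ are defined by $\sum_{r\geq0}X_r(x)z^r=(1-xz+z^2)^{-1}$. They are orthonormal with respect to
$$d\mu_\infty(x)=\frac1{2\pi}\sqrt{4-x^2}\,\mathbf 1_{|x|\leq2}\,dx.$$
We put $X_{r,q}=X_r-q^{-1}X_{r-2}$, where $X_r=0$ for $r<0$.

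\subsection{Colors and their normalized spectral measures}

\begin{definition}
A \emph{color} on $G$ is a map $\sigma$ on $\vec E$ with $\sigma(\overline e)=\sigma(e)^{-1}$, of one of the following two kinds.
\begin{itemize}
\item[(i)] A \emph{unitary color} takes values in $U(N)$ for some $N$. In this case $\tr$ is the normalized trace.
\item[(ii)] A \emph{group color} takes values in a countable group $\Lambda$, acting on $\ell^2(\Lambda)$ by the regular representation. In this case $\tr(y)=\langle \mathbf 1_1,y\mathbf 1_1\rangle$, so that every group element other than $1$ has trace zero.
\end{itemize}
For a walk $w$, let $\sigma_w$ be the ordered product of the colors of its steps.
\end{definition}

Let $A^\sigma$ be the block matrix whose block $(u,v)$ is $\sigma(uv)$ if $uv\in\vec E$, and zero otherwise. It belongs to the $V\times V$ matrices over $M_N(\mathbb C)$ or over the group von Neumann algebra of $\Lambda$. This algebra has the tracial state $\tau(y)=|V|^{-1}\sum_v\tr(y_{vv})$.

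\begin{definition}
The \emph{normalized spectral measure} $\mu(G,\sigma)$ is the spectral distribution of $q^{-1/2}A^\sigma$ with respect to $\tau$. For the trivial color we write $\mu(G)$.
\end{definition}

A group color defines a normal cover $G^\sigma$ of $G$, with vertex set $V\times\Lambda$ and edges from $(u,z)$ to $(v,z\sigma(uv))$. Every normal cover arises in this way. The measure $\mu(G,\sigma)$ is the average over $v\in V$ of the normalized spectral measures of $G^\sigma$ at $(v,1)$. It equals $\mu(G^\sigma)$ if $\Lambda$ is finite.

For every color and every $\ell\geq1$, we have
\begin{equation}\label{eq:moment}
\int_{\mathbb R}x^\ell\,d\mu(G,\sigma)=\frac{q^{-\ell/2}}{|V|}\sum_{w\text{ closed},\ |w|=\ell}\tr(\sigma_w).
\end{equation}
The identity \eqref{eq:intro} follows from \cite[Lemma 3.1]{GLL}, the colored form of a formula of Friedman \cite{Friedman}. Its proof uses only the three-term recurrence for NBW, so it holds for both kinds of colors. In particular,
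\begin{equation}\label{eq:domination}
\left|\int_{\mathbb R}X_{r,q}\,d\mu(G,\sigma)\right|\leq q^{-r/2}\frac{f_r(G)}{|V|}=\int_{\mathbb R}X_{r,q}\,d\mu(G).
\end{equation}

\subsection{Convergence in Wasserstein distance}

For $p\in[1,\infty)$, convergence in $W_p$ is equivalent to weak convergence together with convergence of the $p$-th absolute moments \cite[Theorem 6.9]{Villani}. Each $\mu(G,\sigma)$ has second moment $1+q^{-1}$. For these measures, convergence in $W_1$ is therefore the same as weak convergence. We define
$$\Delta_p(G):=\sup_\sigma W_p(\mu(G,\sigma),\mu_\infty),$$
where the supremum is over all colors of both kinds.

Let $G(n,d)$ be the uniform distribution on simple $d$-regular graphs with $n$ vertices. We use two known facts about it.

\begin{lemma}\label{lemma:random}
Fix $\alpha\in(0,1)$, and let $G_n\in G(n,d_n)$ with $n^\alpha\leq d_n\leq n/2$.
\begin{itemize}
\item[(i)] \emph{(Tikhomirov and Youssef \cite{TY})} With probability at least $1-1/n$, all eigenvalues of $G_n$ except the largest have absolute value at most $C_\alpha\sqrt{d_n}$.
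\item[(ii)] \emph{(Tran, Vu and Wang \cite{TVW})} If $d_n=o(n)$, then $\mu(G_n)$ converges weakly to $\mu_\infty$ in probability.
\end{itemize}
\end{lemma}

\begin{remark}\label{rmk:Wp}
If in addition $p\geq2$ and $d_n=o(n^{2/p})$, the largest eigenvalue contributes $o(1)$ to the $p$-th absolute moment. Hence $W_p(\mu(G_n),\mu_\infty)\to0$ in probability.
\end{remark}

\subsection{Diagrams, separators and closed walks}

A \emph{diagram} over a group presentation is a finite, connected and simply connected planar $2$-complex, with directed edges labeled by generators, in which every face reads a relator or its inverse. It is \emph{reduced} if no two faces are mirror images of each other across a common edge. An edge that lies on no face is traversed twice by the boundary walk. The following three results are classical.

\begin{lemma}[van Kampen, see {\cite[Chapter V]{LS}}]\label{lemma:vK}
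Every word that represents the identity is the boundary label of a reduced diagram.
\end{lemma}

\begin{lemma}[Lipton and Tarjan {\cite[Theorem 2]{LT}}]\label{lemma:LT}
There is an absolute constant $C_1$ with the following property. If $a\geq L\geq1$, then every planar graph on $a$ vertices has a set of at most $C_1a/\sqrt L$ vertices whose removal leaves components with at most $L$ vertices each.
\end{lemma}

\begin{lemma}[F\"uredi and Koml\'os \cite{FK}, see {\cite[Lemma 2.1.23]{AGZ}}]\label{lemma:FK}
Consider closed walks of length $s$ in a complete graph which visit exactly $v$ vertices and traverse each of their edges at least twice. They exist only if $s\geq2v-2$. Up to renaming the vertices, there are at most $2^ss^{3(s-2v+2)}$ of them.
\end{lemma}

\section{Covers of rapidly mixing graphs}\label{section:covers}

In this section, we construct covers that violate the semicircle law. We write $n=|V|$.

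\begin{definition}
Let $t\in\mathbb N^+$ and $M\geq1$. The graph $G$ is \emph{$(t,M)$-mixing} if $(A^t)_{uv}\leq Md^t/n$ for all $u,v\in V$.
\end{definition}

Such a graph is $(s,M)$-mixing for all $s\geq t$, and it satisfies $n\leq Md^t$. If $G$ is connected and its eigenvalues other than $\pm d$ have absolute value at most $\lambda$, then
\begin{equation}\label{eq:gap}
(A^t)_{uv}\leq 2d^t/n+\lambda^t.
\end{equation}
Thus a connected graph with $d\geq n^\alpha$ and $\lambda\leq d^{1-\delta}$ is $(\lceil 1/(\alpha\delta)\rceil,3)$-mixing.

\begin{theorem}\label{thm:main}
For all $t$, $M$ and $g$, there exist $\varepsilon>0$ and $q_0$ with the following property. Every $(t,M)$-mixing simple $(q+1)$-regular graph $G$ with $q\geq q_0$ has a group color $\sigma$, with values in a hyperbolic group, such that $G^\sigma$ has girth at least $g$ and
$$W_1(\mu(G,\sigma),\mu_\infty)\geq\varepsilon.$$
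\end{theorem}

Until the end of its proof, we fix such a graph and an even integer $r\geq\max\{144t^2,2g\}$. We assume that $d$ is large in terms of $r$ and $M$, and we put
$$L:=(\log d)^8.$$
A \emph{set of circles} always consists of circles of size $r$ in $G$. Given such a set $R$, let $\Lambda_R$ be the group with one generator for each edge of $G$, oriented arbitrarily, and one relator for each circle of $R$, namely the word read along it. Sending each directed edge to its generator, or to the inverse, defines a group color $\sigma^R$.

\subsection{A criterion}

For a set of circles $Y$, the \emph{multiplicity} $\nu(e)$ of an edge $e$ is the number of circles of $Y$ that contain $e$. An edge of multiplicity one is called \emph{free}. Put
\begin{equation}\label{eq:betaxi}
\beta(Y):=|\{e:\nu(e)=1\}|,\qquad \xi(Y):=\sum_e\max\{\nu(e)-2,0\}.
\end{equation}

\begin{definition}
A set of circles is \emph{sparse} if each of its subsets $Y$ with $1\leq|Y|\leq L$ satisfies
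\begin{equation}\label{eq:sparse}
\beta(Y)-\frac34\xi(Y)\geq\frac r2+\frac{|Y|}{\log d}.
\end{equation}
\end{definition}

We first show that sparsity bounds the size of diagrams. Sorting the relators by their number of occurrences in a diagram is an idea of Ollivier \cite{Ollivier}. The second half of the proof is a form of Gromov's local-to-global principle \cite{Gromov87}.

\begin{proposition}\label{prop:iso}
If $R$ is sparse, then a reduced diagram for $\Lambda_R$ with boundary length $\ell$ has at most $2\ell(\log d)^3$ faces. In particular, $\Lambda_R$ is hyperbolic.
\end{proposition}

\begin{proof}
Let $D$ be such a diagram. An edge of $G$ occurs at most once in a circle. Hence no face of $D$ lies on both sides of an edge. Since $D$ is reduced, two faces with a common edge carry different circles.

Let $P$ be any set of at most $L$ faces. Denote by $\partial P$ the set of edges of $D$ that lie on exactly one face of $P$. We claim that
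\begin{equation}\label{eq:local}
|P|^{3/4}\leq|\partial P|\log d.
\end{equation}
Write $\theta=3/4$, and let $m(\gamma)$ be the number of faces of $P$ that carry the circle $\gamma$. Fix $e\in E$. List the numbers $m(\gamma)$ for the circles $\gamma$ through $e$ as $m_1(e)\geq m_2(e)\geq\cdots$, padded with zeros. Let $k_e$ be the number of edges of $\partial P$ labeled by $e$.

Consider the $m_1$ faces that carry the first circle in the list. Each has exactly one edge labeled by $e$, and these edges are distinct. Each of these edges lies in $\partial P$ or on a face of $P$ that carries another circle through $e$. Such a face also has only one edge labeled by $e$. Therefore
$$m_1\leq m_2+m_3+\cdots+k_e.$$
If $m_2>0$, concavity gives
$$m_1^\theta\leq m_2^\theta+\theta m_2^{\theta-1}\sum_{i\geq3}m_i+k_e^\theta\leq m_2^\theta+\theta\sum_{i\geq3}m_i^\theta+k_e.$$
The resulting inequality is also true if $m_2=0$.

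Now consider the level sets $Y_s=\{\gamma:m(\gamma)^\theta>s\}$ for $s\geq0$. They have at most $L$ elements. Integrating \eqref{eq:sparse}, without the term $r/2$, yields
\begin{align*}
\frac1{\log d}\sum_\gamma m(\gamma)^\theta&\leq\int_0^\infty\big(\beta(Y_s)-\theta\xi(Y_s)\big)\,ds\\
&=\sum_e\Big(m_1(e)^\theta-m_2(e)^\theta-\theta\sum_{i\geq3}m_i(e)^\theta\Big)\leq\sum_ek_e=|\partial P|.
\end{align*}
Since $\sum_\gamma m(\gamma)^\theta\geq|P|^\theta$, this proves \eqref{eq:local}. As $|P|^{1/4}\leq(\log d)^2$, we obtain
$$|P|\leq|\partial P|(\log d)^3.$$

Let $a$ be the number of faces of $D$. If $a\leq L$, we take $P$ to be the set of all faces and are done. Otherwise, apply Lemma \ref{lemma:LT} to the planar graph on the faces in which two faces are adjacent if they share an edge. It gives a set $Q$ of at most $C_1a(\log d)^{-4}$ faces, and components $P_1,P_2,\ldots$ with at most $L$ faces each. An edge of $\partial P_i$ lies on the boundary of $D$ or on a face of $Q$, so $\sum_i|\partial P_i|\leq\ell+r|Q|$. For large $d$, we conclude that
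$$a\leq|Q|+(\ell+r|Q|)(\log d)^3\leq\frac a2+\ell(\log d)^3.$$
This proves the bound. A finitely presented group with a linear isoperimetric inequality is hyperbolic \cite{Gromov87}.
\end{proof}

\subsection{Counting configurations}

The following objects describe both the failures of sparsity and the short walks that close up in the cover.

\begin{definition}
A \emph{configuration} is a pair $(w,Y)$, where $w$ is a non-trivial closed walk in $G$ and $Y$ is a possibly empty set of circles. We require that $w$ and the members of $Y$ can be listed, starting with $w$, so that each circle shares an edge with an earlier member of the list. The \emph{support} $\Gamma$ is the union of $w$ and the circles of $Y$. Two configurations have the same \emph{shape} if an isomorphism of their supports carries one to the other.
\end{definition}

In a configuration, the multiplicity of an edge is the number of circles of $Y$ that contain it, plus the number of times that $w$ traverses it. We define $\beta$ and $\xi$ by \eqref{eq:betaxi} with these multiplicities, and we put
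$$S:=|w|+r|Y|,\qquad h:=b(\Gamma)-|Y|.$$
The multiplicities add up to $S$, so
\begin{equation}\label{eq:edges}
2|E(\Gamma)|=S+\beta-\xi.
\end{equation}

\begin{lemma}\label{lemma:witness}
Let $R$ be sparse and $\sigma=\sigma^R$. If $w$ is a closed walk with $1\leq|w|\leq2r$ and $\sigma_w=1$, then there is $Y\subset R$ with $|Y|\leq L$ such that $(w,Y)$ is a configuration with $\beta=0$. Moreover, $G^\sigma$ has girth larger than $r/2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:vK}, $w$ bounds a reduced diagram. Let $Y$ be the set of circles carried by its faces. Proposition \ref{prop:iso} gives $|Y|\leq4r(\log d)^3\leq L$. An edge of $w$ that lies in no circle of $Y$ is traversed at least twice by $w$. A free edge of $Y$ is traversed at least once by $w$, because adjacent faces carry different circles. Hence no edge has multiplicity one in $(w,Y)$.

Suppose that the required listing does not exist. Then some non-empty $Y'\subset Y$ shares no edge with $w$ or with $Y\setminus Y'$. This gives $\beta(Y')=0$, contrary to \eqref{eq:sparse}.

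If $w$ is non-backtracking, it reads a non-empty reduced word in the generators, so $Y\neq\emptyset$. Then $|w|\geq\beta(Y)>r/2$. Every closed NBW in $G^\sigma$ projects to a closed NBW with $\sigma_w=1$, which proves the last assertion.
\end{proof}

The next two lemmas bound the number of shapes and the number of configurations of a given shape. Their proofs are given in Appendices \ref{A} and \ref{B}.

\begin{lemma}\label{lemma:shapes}
There is an absolute constant $C_0\geq1$ such that the number of shapes with given $|w|$, $|Y|$, $\beta$, $\xi$ and $h$ is at most $C_0^S(3S)^{6h+3\beta+15\xi}$.
\end{lemma}

\begin{lemma}\label{lemma:hom}
Let $(w,Y)$ be a configuration with support $\Gamma$, where $Y$ is sparse and $|Y|\leq L$. Then $h\geq0$ and
$$\hom(\Gamma,G)\leq (Md)^{|E(\Gamma)|}\,n^{1-|Y|}\,d^{-h/2}.$$
\end{lemma}

\subsection{Random sets of circles}

\begin{proof}[Proof of Theorem \ref{thm:main}]
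Put $c=\frac1{10}(C_0M)^{-r}$. Let $R_0$ contain each circle of size $r$ independently with probability
$$\rho:=c\,n\,d^{-r/2}.$$
We have $\rho\leq1$, since $n\leq Md^t$. Below, $C$ denotes constants that depend only on $r$ and $M$.

\medskip
\noindent\emph{Step 1: the size of $R_0$.} As $r$ is even, $G$ has at least $d^r$ closed walks of length $r$. Fix two positions at cyclic distance $s$, where $1\leq s\leq r/2$. The number of these walks that visit the same vertex at both positions is
$$\sum_v(A^s)_{vv}(A^{r-s})_{vv}\leq n\cdot d^{s-1}\cdot Md^{r-s}/n=Md^{r-1}.$$
Hence $G$ has at least $d^r/(4r)$ circles of size $r$, and $\mathbb E|R_0|\geq cnd^{r/2}/(4r)$.

\medskip
\noindent\emph{Step 2: the expected number of configurations.} Let $\ell\in\{r,2r\}$ and $0\leq k\leq L$. Consider the configurations $(w,Y)$ with $|w|=\ell$, with $Y$ sparse and $|Y|=k$, and with given $\beta$, $\xi$ and $h$. For large $d$ we have $(3S)^{15}\leq d^{1/100}$. By Lemmas \ref{lemma:shapes} and \ref{lemma:hom}, by \eqref{eq:edges}, and since $|E(\Gamma)|\leq S$, their number multiplied by $\rho^k$ is at most
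\begin{equation}\label{eq:first}
\begin{aligned}
&(C_0M)^S\,d^{(\beta+\xi+h)/100}\,d^{(S+\beta-\xi-h)/2}\,n^{1-k}\rho^k\\
&\qquad\leq C\,10^{-k}\,n\,d^{\ell/2}\,d^{0.51\beta-0.49(\xi+h)}.
\end{aligned}
\end{equation}

Let $\mathcal W$ be the number of configurations $(w,Y)$ with $|w|=2r$ and $\beta=0$, where $Y$ is a sparse subset of $R_0$ and $|Y|\leq L$. Summing \eqref{eq:first} over $k,\xi,h\geq0$ gives
$$\mathbb E\,\mathcal W\leq Cnd^r.$$

\medskip
\noindent\emph{Step 3: the failures of sparsity.} Call a set of circles an \emph{obstruction} if it is not sparse but all its proper subsets are. An obstruction has at most $L$ members and violates \eqref{eq:sparse}. It cannot be split into two non-empty parts without a common edge, because $\beta$ and $\xi$ would be additive over the parts.

Let $w$ go once around one circle of an obstruction, and let $Y$ consist of its other $k$ circles. Then $(w,Y)$ is a configuration, $Y$ is sparse, and
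$$\beta<\frac34\xi+\frac r2+\frac{k+1}{\log d}.$$
Writing $0.51\beta=0.6\beta-0.09\beta$, we deduce that
$$d^{0.51\beta-0.49(\xi+h)}\leq 2^{k+1}d^{0.3r}d^{-0.04(\beta+\xi+h)}.$$
The obstruction lies in $R_0$ with probability $\rho^{k+1}$. Let $\mathcal O$ be the number of obstructions contained in $R_0$. Summing \eqref{eq:first} with $\ell=r$, we obtain
$$\mathbb E\,\mathcal O\leq C\rho\,n\,d^{r/2}d^{0.3r}\leq Cn^2d^{0.3r}\leq Cnd^{0.4r}.$$

\medskip
\noindent\emph{Step 4: the cover.} By the inequalities of Chebyshev and Markov, some outcome satisfies
$$|R_0|\geq\frac{cnd^{r/2}}{8r},\qquad \mathcal W\leq Cnd^r,\qquad \mathcal O\leq Cnd^{0.4r}.$$
Delete one circle from each obstruction in $R_0$. The remaining set $R$ is sparse, and $|R|\geq cnd^{r/2}/(16r)$ for large $d$. Let $\sigma=\sigma^R$. By Proposition \ref{prop:iso} and Lemma \ref{lemma:witness}, the group $\Lambda_R$ is hyperbolic and $G^\sigma$ has girth at least $g$.

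For a group color, every term in \eqref{eq:intro} is non-negative, and each circle of $R$ gives $2r$ closed NBW with $\sigma_w=1$. By Lemma \ref{lemma:witness}, at most $\mathcal W$ closed walks of length $2r$ have $\sigma_w=1$. Therefore \eqref{eq:intro} and \eqref{eq:moment} give
\begin{equation}\label{eq:two}
\int_{\mathbb R}X_{r,q}\,d\mu(G,\sigma)\geq\frac c8,\qquad\int_{\mathbb R}x^{2r}\,d\mu(G,\sigma)\leq C.
\end{equation}

Suppose that no $\varepsilon$ and $q_0$ as in the theorem exist. Then some sequence of measures satisfying \eqref{eq:two}, with $q\to\infty$, converges to $\mu_\infty$ in $W_1$. By the second bound, their moments of order at most $r$ converge too. The first integral then tends to $\int X_r\,d\mu_\infty=0$, a contradiction.
\end{proof}

\subsection{Random regular graphs and graphs of fixed girth}

\begin{theorem}\label{thm:threshold}
Let $G_n\in G(n,q_n+1)$ with $q_n\to\infty$.
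\begin{itemize}
\item[(i)] If $q_n=n^{o(1)}$, then almost surely $\Delta_p(G_n)\to0$ for all $p\in[1,\infty)$.
\item[(ii)] For each $\alpha\in(0,1)$ there is $\varepsilon>0$ with the following property. For all large $n$ with $q_n\geq n^\alpha$, with probability at least $1-1/n$, some group color $\sigma$ satisfies $W_1(\mu(G_n,\sigma),\mu_\infty)\geq\varepsilon$.
\end{itemize}
In particular, $\Delta_1(G_n)\to0$ in probability if and only if $q_n=n^{o(1)}$.
\end{theorem}

\begin{proof}
(i) This is the argument of Gong, Li and Liu. By \cite[Theorems 4.1 and 4.2]{GLL}, almost surely $q_n^{-r/2}f_r(G_n)/n\to0$ for all $r\geq1$. On this event, \eqref{eq:domination} shows that $\mu(G_n,\sigma_n)$ converges in moments to $\mu_\infty$, hence in every $W_p$, for every sequence of colors.

(ii) If $q_n+1>n/2$, then $G_n$ is $(1,2)$-mixing. Otherwise, fix an integer $t>2/\alpha$. By Lemma \ref{lemma:random} (i) and \eqref{eq:gap}, for large $n$ the graph $G_n$ is $(t,3)$-mixing with probability at least $1-1/n$. In both cases Theorem \ref{thm:main} applies.

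If $q_n\neq n^{o(1)}$, then (ii) applies along a subsequence. This proves the last assertion.
\end{proof}

\begin{remark}
Fix $p\geq2$, and let $q_n\sim n^\alpha$ with $0<\alpha<2/p$. By Remark \ref{rmk:Wp}, $\mu(G_n)\to\mu_\infty$ in $W_p$ in probability, while suitable covers do not converge to $\mu_\infty$ even weakly. Thus no single finite $p$ is enough to transfer the semicircle law from a graph to all its normal covers. Compare \cite[Corollary 4.2]{GLL}, where all $p$ are assumed.
\end{remark}

\begin{corollary}\label{cor:girth}
For each $g$ there is $\varepsilon>0$ such that, for all large $q$, the complete graph $K_{q+2}$ has a normal cover, possibly infinite, of girth at least $g$ whose normalized spectral measure has $W_1$-distance at least $\varepsilon$ from $\mu_\infty$.
\end{corollary}

\begin{proof}
Complete graphs are $(1,2)$-mixing.
\end{proof}

\begin{remark}\label{rmk:finite}
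If $\Lambda_R$ is residually finite, then its finite quotients give finite lifts of $G$ whose spectral measures converge to $\mu(G,\sigma^R)$. Hence a semicircle law for all finite lifts of a sequence of $(t,M)$-mixing graphs would imply that the corresponding groups $\Lambda_R$ are eventually not residually finite. We do not know whether they are residually finite. Hyperbolicity alone does not decide this, in view of the recent examples in \cite{OpenAI,ST}.
\end{remark}

\section{Uniform convergence on small lifts}\label{section:lifts}

A lift with at most $N$ sheets of a $(t,M)$-mixing graph is $(t,NM)$-mixing, because walks from a given vertex project injectively. By Theorem \ref{thm:main}, lifts with a bounded number of sheets still have covers far from the semicircle law. We now show that any unbounded number of sheets is enough.

\begin{theorem}\label{thm:lifts}
Let $p\geq4$ be an even integer, and let $H_n$ be finite simple regular graphs with $W_p(\mu(H_n),\mu_\infty)\to0$. For any sequence $\omega_n\geq1$ tending to infinity, there are lifts $G_n$ of $H_n$, with at most $\omega_n$ sheets, such that $\Delta_p(G_n)\to0$.
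\end{theorem}

The lifts need not have few closed NBW of any length above $p$, so \eqref{eq:domination} does not give weak convergence. Instead, we split the edges into classes and let each class move along its own involution. After a truncation, the moments are computed as in Speicher's proof \cite{Speicher} of Voiculescu's free central limit theorem \cite{Voiculescu}.

\begin{proof}
Let $d=q+1$ be the degree of $H_n$. We often omit the index $n$. The moments of $\mu(H_n)$ of order at most $p$ converge to those of $\mu_\infty$. The second moment gives $q\to\infty$, and then \eqref{eq:domination} gives
\begin{equation}\label{eq:fewcircles}
q^{-r/2}\frac{f_r(H_n)}{|V(H_n)|}\to0\qquad\text{for }1\leq r\leq p.
\end{equation}

\medskip
\noindent\emph{Step 1: the lift.} The free product $\langle s_1,\ldots,s_m\mid s_1^2,\ldots,s_m^2\rangle$ is residually finite. Choose a finite quotient $Q_m$ in which no non-trivial element of word length at most $m$ becomes trivial. Let $m=m_n\to\infty$ so slowly that, for large $n$,
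$$|Q_m|\leq\omega_n,\qquad m\leq d,\qquad \frac{f_4(H_n)}{|V(H_n)|}\leq\frac{d^2}{m^2}.$$
By Vizing's theorem, the edges of $H_n$ split into $d+1$ matchings. Grouping these evenly, we split the edges into $m$ classes, each of maximum degree at most $2d/m$. Give both orientations of an edge of class $i$ the color $s_i\in Q_m$, and let $G_n$ be the resulting lift. Its edges inherit their classes. Since $f_r/|V|$ does not increase under lifts, the bounds on $f_r/|V|$ above also hold for $G_n$.

Let $\sigma_n$ be arbitrary colors on $G_n$. By \eqref{eq:domination} and \eqref{eq:fewcircles}, the $p$-th moment of $\mu(G_n,\sigma_n)$ converges to that of $\mu_\infty$. It remains to prove weak convergence.

\medskip
\noindent\emph{Step 2: a grading.} Write $d^{-1/2}A^\sigma=a=a_1+\cdots+a_m$, where the self-adjoint operator $a_i$ comes from the edges of class $i$. Let $P_z$ be the projection onto the blocks indexed by $V(H_n)\times\{z\}$, for $z\in Q_m$. Say that an operator $y$ has \emph{grade} $s\in Q_m$ if $P_zyP_{z'}=0$ whenever $z'\neq zs$. Grades multiply, an operator of grade $s\neq1$ has trace zero, and $a_i$ has grade $s_i$. An operator has grade $1$ exactly when it commutes with all $P_z$. So the spectral projections of a self-adjoint operator of grade $1$ have grade $1$.

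Write $\|y\|_k=\tau(|y|^k)^{1/k}$, and let $\|y\|$ be the operator norm. Put $\Sigma=\sum_ia_i^2$. Counting closed walks of length four within one class gives
$$\tau(a_i^4)\leq d^{-2}\left(2(2d/m)^2+d^2/m^2\right)=9/m^2.$$
The operator $d(\Sigma-1)$ is a sum over the NBW of length two that stay within one class. Two such walks with the same endpoints are equal or form a closed NBW of length four. Hence
$$\|\Sigma-1\|_2^2\leq d^{-2}\left(d\cdot 2d/m+d^2/m^2\right)\leq3/m.$$

\medskip
\noindent\emph{Step 3: truncation.} Put $T=\log m$, and define
$$\Pi=\mathbf 1_{[0,2]}(\Sigma),\qquad b_i=a_i\mathbf 1_{[0,T^2/m]}(a_i^2),\qquad c_i=\Pi b_i\Pi.$$
Then $c_i$ is self-adjoint of grade $s_i$, and
\begin{equation}\label{eq:cbounds}
\|c_i\|\leq T/\sqrt m,\qquad \sum_ic_i^2\leq\Pi\Sigma\Pi\leq2.
\end{equation}
By Step 2, we have $\tau(1-\Pi)\leq3/m$ and
$$\|a_i-b_i\|_2^2\leq\frac m{T^2}\tau(a_i^4)\leq\frac9{mT^2},\qquad \|b_i-c_i\|_2^2\leq4\|b_i\|^2\tau(1-\Pi)\leq\frac{12T^2}{m^2}.$$
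It follows that
$$\delta^2:=\sum_i\|a_i-c_i\|_2^2\leq\frac{18}{T^2}+\frac{24T^2}m\to0.$$
Put $\tilde a=\sum_ic_i$. The operators $a_i-c_i$ have distinct grades, so they are orthogonal and $\|a-\tilde a\|_2=\delta$. Moreover, $\sum_i\|c_i\|_2^2\leq\sum_i\|a_i\|_2^2=1$. The Cauchy-Schwarz inequality therefore gives
\begin{equation}\label{eq:variance}
\Big\|\sum_ic_i^2-1\Big\|_1\leq2\delta+\sqrt{3/m}\to0.
\end{equation}

\medskip
\noindent\emph{Step 4: the moments of $\tilde a$.} Fix $k$, and let $m\geq k$. The trace $\tau(c_{i_1}\cdots c_{i_k})$ vanishes unless $s_{i_1}\cdots s_{i_k}=1$ in the free product. The latter holds exactly when the indices are constant on the blocks of some non-crossing pairing $\pi$ of $\{1,\ldots,k\}$. In particular, the odd moments of $\tilde a$ of order at most $m$ vanish.

Let $k$ be even. Denote by $y_\pi$ the sum of $c_{i_1}\cdots c_{i_k}$ over all index sequences that are constant on the blocks of $\pi$. A sequence compatible with two different pairings has fewer than $k/2$ distinct entries. There are $O_k(m^{k/2-1})$ such sequences, so \eqref{eq:cbounds} gives
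$$\tau(\tilde a^k)=\sum_\pi\tau(y_\pi)+O_k(T^k/m).$$

The positive map $\Phi(y)=\sum_ic_iyc_i$ has norm $\|\Phi(1)\|\leq2$ for the operator norm. Since $\tau(\Phi(y)y')=\tau(y\Phi(y'))$, it also has norm at most $2$ for $\|\cdot\|_1$. Let $\pi'$ and $\pi''$ be the pairings inside and after the block of $\pi$ that contains $1$. Then $y_\pi=\Phi(y_{\pi'})y_{\pi''}$, where $y_\emptyset=1$. Thus $\|y_\pi\|\leq2^{k/2}$, and
$$y_\pi-1=\Phi(y_{\pi'}-1)y_{\pi''}+(\Phi(1)-1)y_{\pi''}+(y_{\pi''}-1).$$
By \eqref{eq:variance} and induction on $k$, we obtain $\|y_\pi-1\|_1\to0$. So $\tau(\tilde a^k)$ tends to the number of non-crossing pairings, which is the $k$-th moment of $\mu_\infty$.

The distribution of $\tilde a$ therefore converges weakly to $\mu_\infty$. The Stieltjes transforms of $a$ and $\tilde a$ at a non-real point $z$ differ by at most $\delta/|\mathrm{Im}\,z|^2$, so the same holds for $a$. Since $d/q\to1$, the proof is complete.
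\end{proof}

As a consequence, we determine how many vertices are needed for the semicircle law in $W_p$ to hold for all colors.

\begin{corollary}\label{cor:size}
Let $p\geq4$ be an even integer, and let $q_n$ and $v_n$ be positive integers with $q_n\to\infty$. The following are equivalent:
\begin{itemize}
\item[(i)] for large $n$ there are simple $(q_n+1)$-regular graphs $G_n$, with at most $v_n$ vertices, such that $\mu(G_n,\sigma_n)\to\mu_\infty$ in $W_p$ for all unitary colors $\sigma_n$ of all dimensions;
\item[(ii)] the same holds for all colors of both kinds;
\item[(iii)] $v_n/q_n^{p/2}\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
(ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(iii): For the trivial color, the eigenvalue $q_n+1$ gives
$$W_p(\mu(G_n),\mu_\infty)^p\geq(\sqrt{q_n}-2)^p/v_n.$$

(iii)$\Rightarrow$(ii): Choose integers $\omega_n\to\infty$ with $\omega_n\leq q_n$ and $2\omega_n^2q_n^{p/2}\leq v_n$ for large $n$. By Remark \ref{rmk:Wp}, there are simple $(q_n+1)$-regular graphs $H_n$ on $2\omega_nq_n^{p/2}$ vertices with $W_p(\mu(H_n),\mu_\infty)\to0$. Now apply Theorem \ref{thm:lifts}.
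\end{proof}

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lemma:shapes}}\label{A}

\begin{proof}
We encode a configuration by one closed walk $W$ with brackets. Start with $W=w$, and add the circles of $Y$ in the order of a listing as in the definition. For each new circle $\gamma$, choose an edge $e$ that it shares with an earlier member.

Suppose that $e$ has multiplicity two in the configuration. Then $e$ occurs exactly once in the current walk. Replace this step by the other $r-1$ edges of $\gamma$, and enclose them in round brackets.

Suppose that $e$ has multiplicity at least three. Such an edge is never removed, so it occurs in the current walk. Next to such a step, insert a full turn around $\gamma$, and enclose it in square brackets. The number $\kappa$ of these insertions satisfies
$$\kappa\leq\sum_{e:\,\nu(e)\geq3}(\nu(e)-1)\leq2\xi.$$

Finally, after each step along an edge of multiplicity one, add two marked steps that go back and forth along this edge. The resulting closed walk $W$ visits all $v=|V(\Gamma)|$ vertices and traverses each of its edges at least twice. Its length is
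$$s=S-2(|Y|-\kappa)+2\beta\leq3S.$$
Since $\Gamma$ is connected, $h=|E(\Gamma)|-v+1-|Y|$. Together with \eqref{eq:edges}, this shows that $v$ is determined by the given parameters, and that
$$s-2v+2=2h+\beta+\xi+2\kappa\leq2h+\beta+5\xi.$$

The brackets are properly nested. We recover $(w,Y)$ by deleting the marked steps and then repeatedly undoing an innermost pair of brackets. Hence the shape is determined by $W$, up to renaming the vertices, and by a word of length at most $5S$ in six symbols: ordinary step, marked step, and four brackets. This word determines $s$. By Lemma \ref{lemma:FK}, the number of shapes is at most
$$6^{5S+1}\,2^{3S}\,(3S)^{3(2h+\beta+5\xi)}.$$
This completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:hom}}\label{B}

\begin{proof}
Let $\partial$ be the linear map from $\mathbb F_2^Y$ to the cycle space of $\Gamma$ that sends a circle to its edge set. Every non-empty subset of $Y$ has a free edge. Hence $\partial$ is injective, and $h\geq0$.

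For any finite graph $\Gamma'$, put
$$\psi(\Gamma'):=\hom(\Gamma',G)\,d^{-|E(\Gamma')|}\,n^{|E(\Gamma')|-|V(\Gamma')|}.$$
Deleting a vertex of degree zero or one does not change $\psi$. A \emph{thread} is a path of $t$ edges whose inner vertices have degree two; its two ends may coincide. Since $G$ is $(t,M)$-mixing, deleting the edges and inner vertices of a thread decreases $\psi$ by a factor of at most $M$.

Apply these operations to $\Gamma$ for as long as possible. We are left with a possibly empty subgraph $\Gamma_0$, with edge set $E_0$, which has minimum degree at least two and no thread. Write $b_0=b(\Gamma_0)$. By considering a spanning tree, a connected graph on $v$ vertices has at most $nd^{v-1}$ homomorphisms to $G$. Hence $\psi(\Gamma_0)\leq(n/d)^{b_0}$, and
\begin{equation}\label{eq:core}
\hom(\Gamma,G)\leq(Md)^{|E(\Gamma)|}\,n^{1-|Y|-h}\,(n/d)^{b_0}.
\end{equation}

A component of $\Gamma_0$ that is a circle has fewer than $t$ edges. Any other component, say with cycle space of dimension $b$, is a subdivision of a multigraph of minimum degree at least three. That multigraph has at most $3(b-1)$ edges, and each is subdivided into fewer than $t$ edges. Thus
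\begin{equation}\label{eq:coreedges}
|E_0|\leq3tb_0.
\end{equation}

It remains to compare $b_0$ with $h$. Let $Z=\{z\in\mathbb F_2^Y:\partial z\subset E_0\}$. Both the image of $\partial$ and the cycle space of $\Gamma_0$ lie in the cycle space of $\Gamma$. Therefore
$$\dim Z\geq|Y|+b_0-b(\Gamma)=b_0-h.$$
Let $Y_0\subset Y$ be the union of the supports of the elements of $Z$. From now on, multiplicities refer to $Y_0$. Every free edge of $Y_0$ lies in $\partial z$ for some $z\in Z$, and hence in $E_0$. By sparsity,
$$\xi(Y_0)\leq\tfrac43\beta(Y_0)\leq\tfrac43|E_0|.$$

Join two circles of $Y_0$ if they share an edge of multiplicity two that is not in $E_0$. Call the connected classes \emph{regions}, and let $J$ be their number. Each $z\in Z$ is constant on every region, so $\dim Z\leq J$.

By sparsity, each region, viewed as a set of circles on its own, has at least $r/2$ free edges. Such an edge lies in $E_0$ or has multiplicity at least three in $Y_0$. An edge of multiplicity $\nu$ is free in at most $\nu$ regions, and $\nu\leq3(\nu-2)$ for $\nu\geq3$. It follows that
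$$\frac r2\,J\leq2|E_0|+3\xi(Y_0)\leq6|E_0|.$$
By \eqref{eq:coreedges} and $r\geq144t^2$, we obtain
$$b_0-h\leq J\leq\frac{36t}r\,b_0\leq\frac{b_0}{4t},\qquad\text{and so}\qquad b_0\leq\Big(1+\frac1{2t}\Big)h.$$
Finally, $1\leq n/d\leq Md^{t-1}\leq d^t$. Hence
$$n^{-h}(n/d)^{b_0}\leq d^{-h}(n/d)^{h/(2t)}\leq d^{-h/2},$$
and the lemma follows from \eqref{eq:core}.
\end{proof}

\end{document}
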